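# An exponential law for RAD mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

A bijective flow can fit a distribution with holes or separated clusters only by letting its Jacobian degenerate. Real and Discrete (RAD) flows try to avoid this by folding the input space and letting a discrete variable undo the fold. We determine how much this gains. Consider all densities with a given upper bound on a cube of fixed dimension, with no assumption on smoothness or on the number of modes. The optimal worst-case Kullback–Leibler error of a RAD model with $k$ components and Jacobian distortion $L$ lies between $(2kL)^{-Ck}$ and $CL^{-ck}$. In particular, $O(\log(1/\varepsilon))$ components reach error $\varepsilon$ while all singular values of the Jacobian stay within one percent of a single constant. With well-conditioned layers, the optimal depth is $\Theta(\log\log(1/\varepsilon))$, whereas bijective flows need depth $\Omega(\log(1/\varepsilon))$. Compactly supported Lipschitz densities are represented exactly.

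## 1 Introduction

A flow based model passes noise through an invertible map and obtains its likelihood from the Jacobian of that map (Dinh et al., 2017; Papamakarios et al., 2021). Invertibility has a known price. When the data have holes or several clusters, the bi-Lipschitz constant of the map must diverge as the error tends to zero (Cornish et al., 2020; Verine et al., 2021; Salmona et al., 2022). Universality theorems for general targets accordingly give no uniform control of conditioning (Koehler et al., 2021; Iske and Schönlieb, 2026).

The usual remedy is a mixture. The RAD model of Dinh et al. (2019) is a mixture that keeps exact likelihoods: its encoder is piecewise invertible, and a *gate* chooses which piece to invert (see also Nielsen et al., 2020). The hope is that the discrete choice does the work that would otherwise fall on the Jacobian. Dinh et al. support this with planar experiments and a one-dimensional theorem, in which a positive $C^1$ density $p$ is folded to within uniform distance $\varepsilon$ of a constant using about $\|p'\|_\infty/\varepsilon$ components.

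This leaves open whether folding keeps the Jacobian under control for a general multimodal distribution, and how many components it takes. One might expect to need a component for each mode. There is also a geometric obstruction. Extending work of Burago and Kleiner (1998) and McMullen (1998), Dymond et al. (2018) proved that in dimension at least two, no Lipschitz map, folded or not, sends a typical positive continuous density exactly to a uniform one.

In this paper we answer the question in every dimension. Let $\mathcal E(k,L)$ be the worst-case KL error, over densities bounded by $M\ge2$ on $[0,1]^d$, of the best RAD model with $k$ components and distortion $L$. For $k\ge1$ and $L\ge1+\eta$, Theorems 7 and 10 give

$$(2kL)^{-Ck}\ \le\ \mathcal E(k,L)\ \le\ C\,L^{-ck},$$

where the constants depend only on $d$, $M$ and $\eta>0$. Thus bijections have polynomial error in $L$, and $k$ components multiply the exponent by a factor of order $k$. The exponents match up to constants when $L\ge\max(k,2)$. For the architecture we use, one bijection followed by fixed folds, they match at every distortion. At distortion $1+\eta$, order $M\log(1/\varepsilon)$ components suffice, however many modes the target has (Theorem 6).

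Our construction solves a prescribed Jacobian equation scale by scale, following Moser (1965) and Rivière and Ye (1996). The closest precedent is Dymond (2020), who combines that method with concentration to map *random* point sets onto a grid. Here the target is arbitrary, so the map must supply the randomness. The number of relevant scales is also unbounded, so distortions cannot simply be added over scales. We control them with a martingale estimate in the style of Chang et al. (1985).

## 2 Model definition

### 2.1 Components and distortion

Let $Q=[0,1]^d$, and write $|A|$ for Lebesgue measure. An *encoder with $k$ components* is a Lipschitz surjection $f:Q\to Q$ whose derivative is invertible almost everywhere. It comes with a measurable partition $A_1,\dots,A_k$ of $Q$, up to a null set, such that $f$ is injective on each part. Empty parts are allowed. Its *distortion* is

$$\operatorname{ess\,sup}\|Df\|\ \cdot\ \operatorname{ess\,sup}\|(Df)^{-1}\|.$$

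This bounds both the condition number of the Jacobian and the variation of its size across the input space.

The gates are functions $\pi_i\ge0$ that sum to one, with $\pi_i=0$ outside $f(A_i)$. The model draws $z$ uniformly from $Q$, draws $i$ with probability $\pi_i(z)$, and returns the preimage of $z$ in $A_i$. Its density is

$$\hat p(x)=\pi_i(f(x))\,|\det Df(x)|,\qquad x\in A_i.$$

A deep RAD model has this form too, with the component counts of its layers multiplied together. The case $k=1$ is a bijective flow. We define

$$\mathcal E(k,L)=\sup_{p\le M}\ \inf_{\hat p}\ \mathrm{KL}(p\,\|\,\hat p),$$

where $\hat p$ ranges over models with $k$ components and distortion at most $L$.

### 2.2 Gating

If $X\sim p$, then $f(X)$ has density

$$r(z)=\sum_{f(x)=z}\frac{p(x)}{|\det Df(x)|}.$$

Choose the gates proportional to these summands, and arbitrarily among the available branches where $r=0$. Then $\hat p=p/(r\circ f)$ at $p$-almost every point, so

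$$\mathrm{KL}(p\,\|\,\hat p)=\int r\log r\ \le\ \int(r-1)^2=:\operatorname{err}(f,p).\tag{1}$$

Conversely, $f$ sends $\hat p$ to the uniform distribution whatever the gates are. Data processing and Pinsker's inequality give

$$\mathrm{KL}(p\,\|\,\hat p)\ \ge\ 2\,\mathrm{TV}(p,\hat p)^2\ \ge\ 2\,\mathrm{TV}(r,1)^2.\tag{2}$$

It therefore suffices to study how uniform an encoder can make the data.

Unless stated otherwise, $c,C>0$ depend only on $d$, and $c_\delta,C_\delta$ may also depend on $\delta$. Their values can change between occurrences.

## 3 Building the fold

### 3.1 A minimal example of a fold that fails

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $\tau(y)_i=2\operatorname{dist}(y_i,\mathbb Z)$ be the coordinatewise tent map. It maps $\mathbb T$ onto $Q$, preserves measure, and satisfies $\tau(2y)=\tau(\tau(y))$.

The encoder $x\mapsto\tau(nx)$ has $(2n)^d$ components and distortion one. However, for $p(x)=2\cdot\mathbf 1\{\tau(nx)_1\le1/2\}$ it stacks all the holes on top of each other. The KL error is then $\log2$, however large $n$ is.

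We will deform the data before folding. Call an encoder *tiled* if it has $(2n)^d$ components and the form

$$f(x)=\tau(n\,h(x)),$$

where $h:Q\to\mathbb R^d$ is $\Lambda$-bi-Lipschitz for some $\Lambda$. Its distortion is at most $\Lambda^2$. Our encoders are

$$f(x)=\tau\circ\Psi\circ\Phi\,(n\,\Theta(x)).$$

The map $\Theta$ *compresses* the holes. The map $\Phi$ *shuffles* the regions that will be stacked, so that their holes rarely coincide. The map $\Psi$ *corrects* the remaining fluctuations.

We use the Calderón–Zygmund theorem in the following form (Grafakos, 2014, Section 5.3). A convolution kernel with bounded Fourier transform and gradient at most $C|y|^{-d-1}$ defines an operator of weak type $(1,1)$, whose norm on $L^q$ is at most $Cq$ for $q\ge2$. We also use the weak type bound for the periodic second-order Riesz transforms.

### 3.2 Compression

The first step makes the density close to uniform in $L^1$ without creating tall spikes.

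**Lemma 1.** *Let $p\le M$ be a density on $Q$, with $M\ge2$, and let $0<\theta\le1$. There is a $(2/\theta)^{CM}$-bi-Lipschitz bijection $\Theta$ of $Q$ that sends $p$ to a density $p_1\le2M$ with $\|p_1-1\|_1\le\theta$.*

*Proof.* Extend functions on $Q$ evenly to $\mathbb R^d/2\mathbb Z^d$. Put $Rg=D^2\Delta^{-1}(g-\bar g)$, where $\bar g$ is the mean of $g$. We claim that every set $F\subset Q$ of positive measure carries a function $g$ with

$$0\le g\le\mathbf 1_F,\qquad\int_Q g\ge|F|/2,\qquad\|Rg\|_\infty\le C.\tag{3}$$

This is the duality argument of Uy (1979) and Davie and Øksendal (1982). Work on the torus with the even extension of $F$. For a matrix field $\sigma\in L^2$ with $\|\sigma\|_1\le1$, the weak type bound gives $|R^*\sigma|\le C/|F|$ on at least half of that set. The indicator $g$ of this part satisfies $\int\langle Rg,\sigma\rangle\le C$. The functions obeying the first two conditions in (3), read on the torus, form a convex weakly compact subset of $L^2$. The minimax theorem therefore gives one $g$ that works for all $\sigma$. Averaging over coordinate reflections makes it even.

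Fix a small step size $s>0$. Suppose that the current density satisfies $p\le2M$ and $e:=\|p-1\|_1>\theta$. The sets $F_\pm=\{\pm(p-1)>e/4\}$ satisfy $\int_{F_\pm}|p-1|\ge e/4$, so $|F_\pm|\ge e/(8M)$. Take $g_\pm$ from (3), and scale them down so that both have integral $e/(16M)$.

Let $g=g_+-g_-$ and $v=\nabla\Delta^{-1}g$. The field $v$ is $C$-Lipschitz, and $v_i=0$ where $x_i\in\mathbb Z$. Hence $x\mapsto x+sv(x)$ is a $(1+Cs)$-bi-Lipschitz bijection of $Q$, with Jacobian $1+sg+O(s^2)$. For $s\le c\theta/M$, the new $L^1$ error is at most

$$\int|p-1-sg|+Cs^2=e-\frac{se}{8M}+Cs^2\le\Big(1-\frac{s}{16M}\Big)e.$$

On the image of $F_-$ the new density is at most $2$. Elsewhere it grows by a factor of at most $1+Cs^2$.

The error falls to $\theta$ within $CMs^{-1}\log(2/\theta)$ steps. If $s$ is small enough, the density stays below $2M$ throughout. Multiplying the bi-Lipschitz constants gives the result. ∎

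### 3.3 Correction

We next identify densities on $\mathbb T$ that agree with the Jacobian of a well-conditioned map outside a very small set.

Fix a compactly supported $C^4$ orthonormal wavelet basis, take tensor products, and periodize (Daubechies, 1992). A density $\rho\in L^2(\mathbb T)$ expands as

$$\rho=1+\sum_Ic_Iw_I,\qquad c_I=2^{jd}\int\rho\,w_I,$$

where $j=j(I)\ge0$ is the level of $I$. Each $w_I$ has a tensor factor of mean zero. Hence $w_I=\partial_\ell W_I$ for some coordinate $\ell$, where $W_I$ is supported in a cube of side $C2^{-j}$ and $\|D^sW_I\|_\infty\le C2^{(s-1)j}$ for $0\le s\le4$.

Consider the $2^d$ dyadic grids on $\mathbb T$ shifted by $\{0,1/3\}^d$. In one dimension, the level-$i$ endpoints of the two grids are at least $2^{-i}/3$ apart. So for a constant $j_0$, the support of $W_I$ lies in a cube $I^*$ of level $\max(j-j_0,0)$ in one of these grids. A cube of level zero is the whole torus.

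Split the indices into $B=B(d)$ *classes*, so that the cubes in each class are distinct and belong to one grid. A *round* consists of all indices of one class and one level, so its cubes are disjoint. We order the rounds by increasing level.

Say that $I$ is *near* $z$ if $\operatorname{dist}(z,I^*)\le C_02^{-j(I)}$, where $C_0=C_0(d)$ is sufficiently large. At each level, boundedly many indices are near $z$. For $t\ge1$ define

$$S(z)=\sum_{I\text{ near }z}\log\cosh(tc_I).$$

This quantity controls any sum of oscillating bumps with amplitudes $c_I$, however many scales it involves.

**Lemma 2.** *Let $\gamma t\ge1$. Consider finitely many functions $u_I$, each supported in $I^*$, with mean zero and Lipschitz constant at most $C|c_I|2^{j(I)}$. Outside a set of measure $Be^{-\gamma t}$, every sum of the $u_I(z)$ over an initial segment of rounds is at most $C(\gamma+S(z)/t)$.*

*Proof.* It suffices to treat one class. Let $F_m$ be the sum of its terms whose cubes have level at most $m$. Let $Y_m$ be the conditional expectation of the whole sum given the level-$m$ cubes. Then $Y_m$ is a martingale on $\mathbb T$ with $Y_0=0$.

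Put $\alpha_i(z)=|c_I|$ if the level-$i$ cube containing $z$ is $I^*$ for an index in the class, and $\alpha_i(z)=0$ otherwise. Terms with cubes of level at least $m$ do not contribute to $Y_m$. The Lipschitz bounds therefore give

$$|Y_{m+1}-Y_m|,\ |F_m-Y_m|\ \le\ \omega_m:=C_1\sum_{i\le m}2^{i-m}\alpha_i.$$

The function $\omega_m$ is constant on level-$m$ cubes. Set $s=t/(2C_1)$. By convexity,

$$\sum_m\log\cosh(s\omega_m)\le\sum_m\sum_{i\le m}2^{i-m-1}\log\cosh(t\alpha_i)\le S.$$

A centered variable bounded by $\omega$ has moment generating function at most $\cosh(s\omega)$. Thus $\exp\big(sY_m-\sum_{i<m}\log\cosh(s\omega_i)\big)$ is a positive supermartingale. By its maximal inequality, $sY_m\le S+\gamma t$ for all $m$ outside a set of measure $e^{-\gamma t}$. Finally, $s\omega_m\le S+1$, so $sF_m\le2S+2\gamma t$ there. ∎

**Lemma 3.** *There is $\delta_0=\delta_0(d)>0$ with the following property. Let $0<\delta\le\delta_0$, $\gamma\ge\delta$ and $t\ge1/\delta$. For a density $\rho\in L^4(\mathbb T)$, put*

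$$\beta=\int_{|\rho-1|>\delta}|\rho-1|\ +\ e^{-\gamma t}\int e^S.$$

*There is an $e^{C\gamma}$-bi-Lipschitz diffeomorphism $\Psi$ of $\mathbb R^d$, commuting with integer translations, that sends $\rho$ to a density $r$ on $\mathbb T$ with*

$$\int(r-1)^2\le C_\delta\|\rho\|_4^2\,\beta^{1/2}.$$

*If $\rho$ is $H$-Lipschitz, with $H\ge2$, and $\beta\le c_\delta H^{-d}$, then one can achieve $r=1$.*

*Proof.* **The procedure.** Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $Z=\{\mathcal M(\rho-1)>2\delta\}$. The weak type bound, applied to the part of $\rho-1$ exceeding $\delta$ in absolute value, gives $|Z|\le C_\delta\beta$.

If $z\notin Z$, then $|c_I|\le C\delta$ for every $I$ near $z$. Every sum of $c_Iw_I(z)$ over an initial segment of rounds is also at most $C\delta$ in absolute value. Indeed, the projection onto the constants and the levels below $j$ has a kernel of size $C2^{jd}$ supported within $C2^{-j}$ of the diagonal, and only boundedly many further terms occur.

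Start from $\Psi=\mathrm{id}$ and process the rounds below some level $j_1$. Call $z$ *good* at a given time if $z\notin Z$ and

$$\|D\Psi(z)\|\le e^{C_2\gamma}$$

has held at all times so far. We choose $C_2$ below, and no estimate before that choice depends on it. *Keep* an index $I$ if $I^*$ contains a good point when its round begins.

We maintain the identity

$$\tilde\rho:=\det D\Psi=1+\sum_{I\text{ kept so far}}c_Iw_I.$$

At a good point no term has been omitted, so $|\tilde\rho-1|\le C\delta$ there. Kept coefficients are at most $C\delta$, so during level $j$ we have $\|D^s\tilde\rho\|_\infty\le C\delta2^{sj}$ for $1\le s\le3$. A round changes $\tilde\rho$ only on cubes of diameter $C2^{-j}$ that contain a good point. Consequently $|\tilde\rho-1|\le C\delta\le1/2$ everywhere and at all times.

For a kept index, define $\psi_I(z)=z+v(z)e_\ell$ by

$$\int_0^{v(z)}\tilde\rho(z+ye_\ell)\,dy=c_IW_I(z).$$

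Differentiating in $z_\ell$ gives $(\tilde\rho\circ\psi_I)\det D\psi_I=\tilde\rho+c_Iw_I$.

After rescaling space by $2^j$, the implicit function theorem bounds $v$ in $C^3$. The identity $v=c_IW_I\big/\int_0^1\tilde\rho(z+yve_\ell)\,dy$ then improves this to

$$\|D^sv\|_\infty\le C|c_I|2^{(s-1)j},\qquad0\le s\le3.\tag{4}$$

So $\psi_I$ is a diffeomorphism that is the identity outside $I^*$. Let $\psi$ combine these maps over the disjoint cubes of the round, and replace $\Psi$ by $\Psi\circ\psi$. This preserves the identity for $\tilde\rho$.

**Relative smoothness.** Put $N_s=(D\Psi)^{-1}D^s\Psi$, and use primes for values after a round. The chain rule and (4) give

$$\|N_2'(z)\|\le(1+C\delta)\|N_2(\psi(z))\|+C|c_I|2^j\qquad(z\in I^*),$$

$$\|N_3'\|_\infty\le(1+C\delta)\|N_3\|_\infty+C\delta2^j\|N_2\|_\infty+C\delta4^j.$$

These bounds do not involve the size of $D\Psi$. Choose $\delta_0$ so that $(1+C\delta)^B\le3/2$. Summing geometric series shows that during level $j$,

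$$\|N_2\|_\infty\le C\delta2^j,\qquad\|N_3\|_\infty\le C\delta4^j.\tag{5}$$

We also need a local bound. Let $a_i(z)$ be the largest $|c_I|$ among level-$i$ indices near $z$, and put $b_j=\sum_{i\le j}(3/4)^{j-i}a_i$. Let $z,z'$ lie in the cube of a level-$j$ index, and unwind the first recursion from $z'$. The maps of level $i$ are evaluated within $C2^{-i}$ of $z$, because each round of level $i'\ge i$ moves points by at most $2^{-i'}$. For $C_0$ large enough, only indices near $z$ contribute. Hence

$$\|N_2(z')\|\le C2^jb_j(z).\tag{6}$$

**One increment.** For a kept $I$, let $T$ be the value of $D\Psi$ at a good point of $I^*$, and put $\widetilde\Psi=T^{-1}\Psi$. By (5), (6) and Grönwall's inequality, on $I^*$ we have

$$\|D\widetilde\Psi-\mathrm{Id}\|\le C\min(\delta,b_j),\qquad\|D^s\widetilde\Psi\|\le C2^{(s-1)j}\quad(s=2,3).$$

The function $g_I=\widetilde\Psi\circ\psi_I-\widetilde\Psi$ is periodic and supported in $I^*$. These bounds and (4) yield

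$$\|Dg_I\|_\infty\le C|c_I|,\qquad\|D^2g_I\|_\infty\le C|c_I|2^j.\tag{7}$$

In particular, after the round $\|D\Psi\|\le(1+C\delta)\|T\|$ on $I^*$. Thus $\|D\Psi\|\le(1+C\delta)e^{C_2\gamma}$ everywhere and at all times. Since $\det D\Psi\ge1-C\delta$, the inverse derivative obeys a bound of the same form. Once $C_2=C_2(d)$ is fixed, $\Psi$ is therefore $e^{C\gamma}$-bi-Lipschitz.

**Most points stay good.** Fix a unit vector $\xi$. Put $e=T^\top\xi/|T^\top\xi|$ and $u_I=e^\top Dg_I\,e$. By (7) and periodicity, the $u_I$ satisfy the hypotheses of Lemma 2. Apply

$$\log|x+y|-\log|x|\le\frac{\langle x,y\rangle}{|x|^2}+\frac{|y|^2}{2|x|^2}$$

with $x=D\widetilde\Psi^\top e$ and $y=Dg_I^\top e$. On $I^*$, the round increases $\log|D\Psi^\top\xi|$ by at most $u_I+Cb_j^2$.

Outside $Z$ we have $a_j\le1$, and so $ta_j^2\le C\log\cosh(ta_j)$. Hence

$$\sum_jb_j^2\le C\sum_ja_j^2\le CS/t.$$

Use Lemma 2 for every $\xi$ in a $\delta$-net of the unit sphere. Outside $Z$, the set $\{S>\gamma t\}$, and a set of measure $C_\delta e^{-\gamma t}$, we obtain

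$$\|D\Psi\|\le e^{C\gamma}/(1-\delta)$$

at all times. The constant here does not depend on $C_2$, so we can fix $C_2$ to make all these points stay good. By Markov's inequality, the other points have measure at most $C_\delta\beta$, independently of $j_1$.

**The error.** At good points, the final $\tilde\rho$ equals the wavelet partial sum $\rho_{j_1}$ of $\rho$. By a change of variables and Cauchy–Schwarz,

$$\int(r-1)^2=\int\frac{(\rho-\tilde\rho)^2}{\tilde\rho}\le2\|\rho-\rho_{j_1}\|_2^2+C_\delta\|\rho\|_4^2\beta^{1/2}.$$

Since $\beta>0$, taking $j_1$ large proves the first claim.

If $\rho$ is $H$-Lipschitz, then $|c_I|\le CH2^{-j}$. Take $j_1=\lceil\log_2(CH/\delta)\rceil$, so that $\sum_{j\ge j_1}\max_{j(I)=j}|c_I|\le\delta$. If $\beta\le c_\delta H^{-d}$, the points that cease to be good have measure less than $2^{-dj_1}$. Every index below level $j_1$ is therefore kept.

Now process all later rounds, keeping every index. The bound $|\tilde\rho-1|\le C\delta$ persists, and so do (4), (5) and (7), with $T$ evaluated at any point of the cube. The relative changes in $D\Psi$ are uniformly summable, with total at most $C\delta$. The maps thus converge in $C^1$ to an $e^{C\gamma}$-bi-Lipschitz map with Jacobian $\rho$. ∎

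### 3.4 Shuffling

We now make $\beta$ exponentially small. Regard $p\le M$ as a density on $\mathbb T$, let $X\sim p$, and put

$$\nu=n^d/M.$$

Cut $\mathbb R^d/n\mathbb Z^d$ into equal cubical cells, with an even number along each axis and side length in $[\ell_0,2\ell_0]$. This is possible when $n\ge2\ell_0$. For each cell $a$, take a smooth bump $\varphi_a$ that equals one on the cell and vanishes beyond a third of a side length from it. Choose the bumps with $\|D^s\varphi_a\|\le C\ell_0^{-s}$ for $s\le2$. With independent $U_a$ uniform on $Q$, define

$$\Phi(y)=y+\sum_a\varphi_a(y)U_a.$$

Taking $\ell_0=C/\delta$ ensures $\|D\Phi-\mathrm{Id}\|\le\delta/(4d)$. Let $\rho$ be the density of $\Phi(nX)$ modulo $\mathbb Z^d$, for a given realization of the $U_a$.

**Lemma 4.** *Suppose that $\nu\ge C_\delta$ and $\|p-1\|_1\le\theta$. For $t=c_\delta\nu$ and every $z$,*

$$\mathbb E\,e^{S(z)}\le e^{\delta t/2},\qquad\mathbb E\,\rho(z)^4\le C_\delta,$$

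$$\mathbb P\big(|\rho(z)-1|>\delta\big)\le2^d\min\{1/2,\,C_\delta\theta\}^{c_\delta'\nu},$$

*where $c_\delta'>0$.*

*Proof.* Divide the cells into $2^d$ groups by the parity of their coordinates. Fix a group and condition on all $U_a$ outside it. The contribution of a cell $a$ in the group to $\rho$ is then $g_a(\cdot-U_a)$, for a fixed function $g_a\ge0$. These contributions are independent.

The integral $m_a$ of $g_a$ is the mass of the cell. Moreover, $g_a\le C_\delta/\nu$. This holds because $nX$ has density at most $1/\nu$, the Jacobian of $\Phi$ is at least $1/2$, and the image of a cell has diameter at most $C_\delta$.

Choose signs $\sigma_I$ for finitely many indices near $z$, and put $\kappa=\sum_I\sigma_I2^{j(I)d}w_I$. Then $\sum_I\sigma_Ic_I=\int\kappa\rho$.

The function $\kappa(z+\cdot)$ is the periodization of a sum with boundedly many mean-zero bumps at each scale $2^{-j}$, each supported within $C2^{-j}$ of the origin. The Fourier transform of such a bump at $\xi$ is at most $C\min(2^{-j}|\xi|,2^j/|\xi|)$. The sum therefore has bounded Fourier transform, and its gradient is at most $C|y|^{-d-1}$, uniformly in $z$ and the signs. Its support is bounded, so the Calderón–Zygmund estimate transfers directly to $\mathbb T$.

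It follows that $Y_a=\int\kappa(y)g_a(y-U_a)\,dy$ is centered, and that for integers $q\ge2$,

$$\mathbb E|Y_a|^q\le(Cq)^q\|g_a\|_q^q\le(Cq)^q\,m_a\,(C_\delta/\nu)^{q-1}.$$

Expanding the exponential gives $\mathbb Ee^{sY_a}\le\exp(C_\delta m_as^2/\nu)$ for $|s|\le c_\delta\nu$. Multiply within each group, and use Hölder's inequality across groups. We obtain

$$\mathbb E\exp\Big(s\sum_I\sigma_Ic_I\Big)\le\exp(C_\delta s^2/\nu),\qquad|s|\le c_\delta\nu.\tag{8}$$

Averaging over independent signs turns the left side into $\mathbb E\prod_I\cosh(sc_I)$. Choose $t/\nu$ small enough that $C_\delta t^2/\nu\le\delta t/2$. Monotone convergence gives the first claim.

The same argument with $Y_a=g_a(z-U_a)-m_a$ proves (8) with $\rho(z)-1$ in place of the signed sum. This gives the fourth moment bound and $\mathbb P(|\rho(z)-1|>\delta)\le2e^{-\delta t/2}$.

It remains to obtain the dependence on $\theta$. The image of the uniform density is an average of $n^d$ values of $1/\det D\Phi$, so it lies within $\delta/2$ of one. If $|\rho(z)-1|>\delta$, the image of $|p-1|$ must therefore exceed $\delta/2$ at $z$. Some group then contributes more than $\delta'=\delta2^{-d-1}$.

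Conditionally, that contribution is a sum of independent variables in $[0,C_\delta/\nu]$ with total mean at most $\theta$. Chernoff's bound gives probability at most $(e\theta/\delta')^{\delta'\nu/C_\delta}$. A union bound over groups finishes the proof. ∎

### 3.5 Universal approximation

**Proposition 5.** *Let $p\le M$ and $\|p-1\|_1\le\theta$. Suppose that $\delta\le\delta_0$, $\gamma\ge\delta$ and $\nu=n^d/M\ge C_\delta$. There is a tiled encoder $f=\tau(nh)$, with $h$ being $e^{C\gamma}$-bi-Lipschitz, such that*

$$\operatorname{err}(f,p)\le C_\delta e^{-c_\delta\gamma\nu}+C_\delta\min\{1/2,\,C_\delta\theta\}^{c_\delta\nu}.$$

*Proof.* Take $t$ from Lemma 4. That lemma and Cauchy–Schwarz give

$$\mathbb E\beta\le e^{-\gamma t/2}+C_\delta\min\{1/2,\,C_\delta\theta\}^{c_\delta'\nu/2},\qquad\mathbb E\big[\|\rho\|_4^2\beta^{1/2}\big]\le C_\delta(\mathbb E\beta)^{1/2}.$$

Choose a realization for which $\|\rho\|_4^2\beta^{1/2}$ is at most its mean, and take $\Psi$ from Lemma 3. Set $h(x)=\Psi(\Phi(nx))/n$.

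This map induces a bijection of $\mathbb T$, so $\tau(nh)$ has $(2n)^d$ components. Since $\tau$ preserves measure, Jensen's inequality shows that it does not increase $\int(r-1)^2$. ∎

We first allow almost no distortion.

**Theorem 6.** *For every $d\ge1$ and $\eta>0$ there is $C=C(d,\eta)$ such that the following holds for every density $p\le M$ on $Q$.*

1. *If $0<\varepsilon\le1$ and $n^d\ge CM\log(2/\varepsilon)$, some tiled model with $(2n)^d$ components and distortion at most $1+\eta$ has $\mathrm{KL}(p\,\|\,\hat p)\le\varepsilon$.*
2. *If the periodic extension of $p$ is $H$-Lipschitz, with $H\ge2$, and $n^d\ge CM\log H$, some such model has $\hat p=p$.*

*Proof.* Apply Proposition 5 with $\theta=2$ and $\gamma=\delta$, where $\delta$ is small enough to give distortion at most $1+\eta$. The error is at most $Ce^{-c\nu}$, and (1) gives the first claim.

For the second claim, $\rho$ is locally an average of $n^d$ functions $p(y/n)/\det D\Phi(y)$, with $y=\Phi^{-1}(z+m)$ and $m\in\mathbb Z^d$. Since $\sup p\le CH$, the density $\rho$ is $CH$-Lipschitz. The chosen realization has $\beta\le Ce^{-c\nu}$, because $\|\rho\|_4\ge1$. The last statement of Lemma 3 therefore applies once $\nu\ge C\log H$. ∎

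The second claim includes every Lipschitz density on $\mathbb R^d$ supported in the cube, whatever the topology of its support. The model's likelihood is then continuous.

The linear dependence on $M$ in the first claim is necessary. The area formula gives $\int|\det Df|\le k$, so every model satisfies $\hat p\le kL^d$. If $p$ is uniform on a set of measure $1/M$, its KL error is at least $\log(M/(kL^d))$.

Larger distortion improves the base of the exponential.

**Theorem 7.** *For $d\ge1$, $M\ge2$ and $\eta>0$, there are $c,C>0$, depending only on these parameters, such that*

$$\mathcal E(k,L)\le CL^{-ck}\qquad\text{for all }k\ge1\text{ and }L\ge1+\eta.$$

*Proof.* Constants in this proof may depend on $d,M,\eta$. Fix $\delta$ as in Theorem 6, and choose large constants $k_0$ and $L_0$. For $k\ge k_0$, put $n=\lfloor k^{1/d}/2\rfloor$, so that $n^d\ge ck$.

Suppose first that $L\le L_0$. For $k\ge k_0$, Proposition 5 with $\gamma=\delta$ gives error $Ce^{-ck}$, which is enough. For $k<k_0$, use the identity encoder.

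Now let $L>L_0$. Put $\theta=L^{-c_1}$ and $\gamma=c_1\log L$. Choose $c_1$ small, and then $L_0$ large, so that $\gamma\ge\delta$, $C_\delta\theta\le\sqrt\theta$, and the maps in Lemma 1 and Proposition 5 are both $L^{1/4}$-bi-Lipschitz.

If $k<k_0$, use $\Theta$ alone. Its error is at most $2M\theta\le CL^{-c_1k/k_0}$.

If $k\ge k_0$, apply Proposition 5 to the compressed density $p_1\le2M$. The encoder $\tau(n\,h\circ\Theta)$ has at most $k$ components and distortion at most $L$. Its error is at most

$$Ce^{-c\gamma k}+C\theta^{ck}\le CL^{-c'k}.$$

Inequality (1) completes the proof. ∎

## 4 Optimality

### 4.1 Hard problems

The hard targets are uniform distributions from which stripes have been removed at many scales. Each new family of stripes creates further preimages over part of the latent region covered by the earlier ones. An encoder with $k$ components eventually runs out of room.

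For an open set $O\subset Q$, let $m_f(O,z)$ count the preimages of $z$ in $O$. We need the stability of preimages under perturbation, a degree argument also used by Dymond et al. (2018).

**Lemma 8.** *Let continuous maps $f_i:Q\to Q$ converge uniformly to a Lipschitz map $f$. Suppose that each $f_i$ has at most $k$ preimages almost everywhere. Then so does $f$. Moreover, for every open $O$, $b>1$ and $\zeta>0$, there is a continuous $\chi:Q\to[1,b^k]$ such that*

$$\int\chi\ge\int b^{m_f(O,z)}\,dz-\zeta,\qquad\chi\le b^{m_{f_i}(O,\cdot)}\ \text{ for all large }i.$$

*Proof.* By Rademacher's theorem and the area formula, almost every $z$ has only interior preimages, at which $Df$ exists and is invertible. Choose finitely many of them. On sufficiently small disjoint balls around them, $f$ has degree $\pm1$ at $z$. These degrees persist under small changes of $z$ and small uniform changes of $f$.

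Thus, for large $i$, every point near $z$ has a preimage under $f_i$ in each ball. Applying this to $k+1$ preimages proves the first claim.

For the second claim, take a compact set of such points $z$, of nearly full measure, in each of the $k+1$ level sets of $m_f(O,\cdot)$. Cover each compact set by finitely many balls $B(z,s)$ centered in it, chosen so that $m_{f_i}(O,\cdot)\ge m_f(O,z)$ on $B(z,2s)$ for large $i$. For each ball, take a continuous bump with maximum $b^{m_f(O,z)}$, attained throughout $B(z,s)$, and with support in $B(z,2s)$. Let $\chi$ be the maximum of these bumps and $1$. ∎

**Lemma 9.** *Let $\mathcal F$ be a family of Lipschitz maps $Q\to Q$ that is compact in the uniform norm. Suppose that, almost everywhere, each member has at most $k$ preimages and $|\det Df|\ge J$, where $0<J\le k$. There is a density $p\le2$ whose image $r$ under every $f\in\mathcal F$ satisfies*

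$$\mathrm{TV}(r,1)>\frac12\Big(\frac{J}{64k}\Big)^{2k}.$$

*Proof.* Put

$$b=(64k/J)^2,\qquad\varepsilon=\tfrac12b^{-k},\qquad\Gamma=1+\frac{(b-1)J}{32k}.$$

Note that $\Gamma^2>b$. Start with $E_0=Q$. For $j=1,\dots,2k$, remove the stripes

$$V_j=\big\{x\in\operatorname{int}E_{j-1}:\ \omega_jx_1\bmod1\in(0,1/(4k))\big\},$$

and put $E_j=E_{j-1}\setminus V_j$ and $O_j=V_1\cup\dots\cup V_j$. We choose the frequencies $\omega_j$ successively. As $\omega_j\to\infty$, the indicator of $V_j$ converges weakly to $\mathbf 1_{E_{j-1}}/(4k)$. Since $(1-1/(4k))^{2k}>1/2$, large frequencies ensure $|E_{2k}|\ge1/2$. Let $p$ be uniform on $E_{2k}$.

Let $\mathcal F_j$ consist of those $f\in\mathcal F$ for which

$$2\int_{E_j}\chi\circ f\ \ge\ \int\chi-\varepsilon\|\chi\|_\infty\qquad\text{for all continuous }\chi\ge0.\tag{9}$$

These families are compact and decrease with $j$. Any $f$ with $\mathrm{TV}(r,1)\le\varepsilon$ belongs to $\mathcal F_{2k}$. We claim that sufficiently large frequencies give

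$$\int b^{m_f(O_j,z)}\,dz\ge\Gamma^j\qquad\text{for every }f\in\mathcal F_j.\tag{10}$$

This holds for $j=0$. Suppose that it holds for $j-1$ but fails for $j$ along frequencies $\omega_j\to\infty$, with witnesses $f_i\in\mathcal F_{j-1}$. Pass to a uniform limit $f\in\mathcal F_{j-1}$, and take $\chi$ from Lemma 8 for $O_{j-1}$. Then $\int\chi\ge\Gamma^{j-1}-\zeta$.

The sets $O_{j-1}$ and $V_j$ are disjoint, and $b^m\ge1+(b-1)m$ for integers $m\ge0$. For large $i$, the area formula gives

$$\int b^{m_{f_i}(O_j,z)}\,dz\ \ge\ \int\chi+(b-1)\int\chi(z)\,m_{f_i}(V_j,z)\,dz\ \ge\ \int\chi+(b-1)J\int_{V_j}\chi\circ f_i.$$

The last integral converges to $\frac1{4k}\int_{E_{j-1}}\chi\circ f$. Since $\varepsilon\|\chi\|_\infty\le\frac12\le\frac12\int\chi$, condition (9) bounds this limit below by $\frac1{16k}\int\chi$. The left side therefore has lower limit at least

$$\Big(1+\frac{(b-1)J}{16k}\Big)(\Gamma^{j-1}-\zeta).$$

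For small $\zeta$ this exceeds $\Gamma^j$, a contradiction. This proves (10).

Every $f\in\mathcal F$ has $\int b^{m_f(O_{2k},z)}\,dz\le b^k<\Gamma^{2k}$. Hence $\mathcal F_{2k}$ is empty. ∎

### 4.2 Results

**Theorem 10.** *For all $d,k\ge1$ and $L\ge1$, there is a density $p\le2$ on $Q$ such that every RAD model with $k$ components and distortion at most $L$ satisfies*

$$\mathrm{TV}(p,\hat p)\ge\tfrac12(64k^2L^d)^{-2k}.$$

*In particular, $\mathcal E(k,L)\ge(2kL)^{-Ck}$ for $M\ge2$. For tiled models with $k=(2n)^d$ and a $\Lambda$-bi-Lipschitz $h$, the same statement holds with the bound $\frac12(64\Lambda^d)^{-2k}$.*

*Proof.* Let $\lambda$ be the Lipschitz constant of an encoder, so that its singular values lie in $[\lambda/L,\lambda]$. Surjectivity gives $\lambda\ge1$, and the area formula gives $(\lambda/L)^d\le k$. The encoder therefore belongs to the family $\mathcal F$ of $kL$-Lipschitz maps with at most $k$ preimages almost everywhere and

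$$|f^{-1}(A)|\le kL^d|A|\qquad\text{for all Borel sets }A.$$

The last condition can be tested on continuous functions, so it survives uniform limits. By Lemma 8 and Arzelà–Ascoli, $\mathcal F$ is compact.

Every member satisfies $|A|\le kL^d|f(A)|\le kL^d\int_A|\det Df|$. Thus $|\det Df|\ge1/(kL^d)$ almost everywhere. Apply Lemma 9 and (2).

For tiled models, we may reduce $h(0)$ modulo $\mathbb Z^d$. The maps $\tau(nh)$ with a $\Lambda$-bi-Lipschitz $h$ and at most $k$ preimages almost everywhere then form a compact family. They satisfy $|\det Df|\ge k/\Lambda^d$, and Lemma 9 applies again. ∎

The two bounds also determine the depth. Call a layer *well conditioned* if it is Lipschitz and piecewise invertible, with distortion at most $2$ and at most $k_*$ components. Here $k_*=k_*(d)$ is a sufficiently large constant.

**Corollary 11.** *Fix $d$ and $M\ge2$. As $\varepsilon\to0$, the number of well-conditioned layers needed to fit every density $p\le M$ to KL error $\varepsilon$ is $\Theta(\log\log(1/\varepsilon))$. If the layers must be bijective, it is $\Omega(\log(1/\varepsilon))$.*

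*Proof.* In Theorem 6, take $n=2^s$ as small as allowed. The encoder is $h$ followed by $s+1$ copies of $\tau$, with $s=d^{-1}\log_2\log(1/\varepsilon)+O(1)$. The first copy has boundedly many components because $h(Q)$ has bounded diameter. Each later copy has $2^d$.

Conversely, $s$ well-conditioned layers give $k\le k_*^s$ and $L\le2^s$. Theorem 10 then forces $\log(1/\varepsilon)\le Csk_*^s$. For bijective layers $k=1$, and it forces $\log(1/\varepsilon)\le Cs$. ∎

## 5 Conclusion

Folding removes the conditioning problem of flow based models for all bounded densities on a cube. The number of components needed depends on the peak density and the accuracy, and not on the number of modes. With $k$ components and distortion $L$ the error is at most $CL^{-ck}$, and one almost isometric bijection followed by fixed folds already achieves exponential accuracy.

These results concern representation. They do not bound the size of networks approximating $h$ or the gates, and we have not estimated how the constants grow with $d$. One gap also remains. At fixed distortion, tiled models need order $\log(1/\varepsilon)$ components, while for arbitrary encoders our lower bound is smaller by a factor $\log\log(1/\varepsilon)$.
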